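# How Many Cost Evaluations Does an FPTAS for Dynamic Multiobjective Shortest Paths Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The FPTAS of Maristany de las Casas, Borndörfer, Kraus, and Sedeño-Noda for the Dynamic Multiobjective Shortest Path problem is exact in one FIFO objective and approximates $d-1$ further FIFO objectives with non-negative intercepts. On a digraph with $n$ nodes and $m$ arcs, it makes $\mathcal O(m(n\Lambda)^{d-1})$ evaluations of arc cost functions. Here $\Lambda=\varepsilon^{-1}\ln R$, and $R$ is the range of the approximated costs. We prove, for every fixed $d\ge2$, that the best possible bound for deterministic algorithms that access costs by evaluation is $\Theta(mn\Lambda^{d-1})$. The lower bound allows parallel arcs and assumes $m\ge 2n$, $n\ge4d\log_2\Lambda$, and that $n$ and $\Lambda$ exceed absolute constants. Under the same assumptions, randomized algorithms with bounded error need $\Omega(m\min\{n/\log n,\Lambda\}\Lambda^{d-1})$ evaluations. The upper bound is attained by a new FPTAS. For fixed $d$ and $\varepsilon$ and polynomially bounded $R$, it runs in time $\mathcal O(mn)$ up to logarithmic factors.

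**Keywords:** multiobjective shortest paths; time dependent shortest paths; approximation schemes; query complexity; lower bounds

## 1. Introduction

In the Dynamic Multiobjective Shortest Path (Dyn-MOSP) problem, every arc carries $d$ cost functions, and each of them is evaluated at the cost that a path has accumulated in the same objective. In flight planning, for example, the duration of an arc depends on the time at which it is entered, and its fuel consumption depends on the fuel burnt so far. Such functions come from weather and aircraft models, so it is natural to ask how often an algorithm must evaluate them.

Maristany de las Casas et al. [1] gave a Fully Polynomial Time Approximation Scheme for this problem, the MD-FPTAS. It is exact in one objective, which we call *time*, and loses a factor of at most $1+\varepsilon$ in the others, which we call *resources*. All functions must be continuous, piecewise linear, and First In First Out (FIFO), and the resource functions must have non-negative intercepts. Let $R$ bound the ratio between the largest and the smallest cost of a simple path in each resource, and let $\Lambda=\varepsilon^{-1}\ln R$. Because errors add up along a path, the MD-FPTAS resolves every resource $n$ times more finely than the output requires. It therefore stores $\mathcal O((n\Lambda)^{d-1})$ labels per node and evaluates every arc $\mathcal O((n\Lambda)^{d-1})$ times.

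We show that exactly one of these $d-1$ factors of $n$ is necessary. Every deterministic algorithm that accesses travel times by evaluation needs $\Omega(mn\Lambda^{d-1})$ evaluations, even if it knows all resource functions. Hence the MD-FPTAS is optimal in this model for $d=2$. A second construction shows that, for $\Lambda\ge n/\log n$, randomization with bounded error saves at most a factor $\mathcal O(\log n)$. Both lower bounds allow parallel arcs and hold in the parameter range (1) below, which essentially asks that $m\ge2n$ and that $\Lambda$ be at most exponential in $n$.

We then give a deterministic FPTAS with $\mathcal O(mn\Lambda^{d-1})$ evaluations for all instances treated in [1]. Its running time is
$$\mathcal O\big(mn\Lambda^{d-1}(\min\{\sqrt n,\Lambda\}^{d-1}+\log m)\big).$$
For fixed $\varepsilon$ and polynomially bounded $R$, this replaces $mn^{d-1}$ by $mn$, up to logarithmic factors. The number of objectives $d$ is a constant throughout.

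### 1.1. Literature Review

Hansen [2] showed that two static objectives can already produce exponentially many efficient paths. Papadimitriou and Yannakakis [3] proved that approximate Pareto sets of polynomial size exist. Tsaggouris and Zaroliagis [4] and Breugem et al. [5] computed such sets for static shortest paths while staying exact in one objective, a guarantee that Herzel et al. [6] studied for general problems. The MD-FPTAS [1] improved these running times and extended the guarantee to dynamic costs. We know of no better published bound for this guarantee in the dynamic setting.

For the static Restricted Shortest Path problem, the classical schemes are due to Hassin [7] and Lorenz and Raz [8]. Faster algorithms exist if every objective may be approximated. Ashvinkumar et al. [9] broke the $mn$ bound on digraphs, and Ashvinkumar [10] recently achieved deterministic near-linear time for any fixed number of static objectives. Our first lower bound rules out such a result, in the evaluation model, once an exact FIFO objective is present. The lower bounds of Abboud et al. [11] and of Kociumaka and Polak [12] concern exact static problems and rest on complexity hypotheses. Ours are unconditional, but restrict the access to the input.

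Our algorithm shares two ideas with [10]: it stores success probabilities of a random process on a coarse budget grid, and it recovers paths by conditional expectations. The ingredient that yields the optimal number of evaluations is a rule for postponing departures. This rule uses a fractional version of the hypervolume indicator of Zitzler and Thiele [13]. Recording a monotone quantity only when it has grown sufficiently is also the principle behind the approximation sets of Halman et al. [14]. Our randomized lower bound follows Yao's distributional method [15].

### 1.2. Outline

Section 2 defines the problem and the model. Section 3 contains the two lower bounds. Section 4 describes and analyzes the matching FPTAS, and Section 5 lists the gaps that remain.

## 2. Dynamic Multiobjective Shortest Path Problems

We put $k:=d-1$. Time has index $0$, and the resources have indices $1,\dots,k$. Inequalities between vectors are componentwise, a scalar added to a vector is added to every component, and $\log$ has base $2$.

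**Definition 1** (Admissible instance)**.** *An instance consists of a digraph $G=(V,A)$, possibly with parallel arcs, a source $s$ from which every node is reachable, initial costs $\tau^0\in\mathbb R^d_{\ge0}$, and continuous piecewise linear functions $c_{a,j}:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ for $a\in A$ and $0\le j\le k$. It is admissible if*

1. *every function $\hat c_{a,j}:=\mathrm{id}+c_{a,j}$ is non-decreasing (FIFO), and*
2. *for $j\ge1$, every affine piece of $c_{a,j}$ has a non-negative intercept.*

**Paths and costs.** All paths start at $s$ and may repeat nodes. The path $p=(a_1,\dots,a_l)$ has costs $c_j(p):=\hat c_{a_l,j}(\cdots\hat c_{a_1,j}(\tau^0_j)\cdots)$. Since costs are non-negative and FIFO, removing a cycle never increases any of them.

The input includes numbers $c_j^{\min}>0$ and a *range* $R\ge e$ such that $c_j^{\min}\le c_j(p)\le Rc_j^{\min}$ for all non-empty simple paths $p$ and all $j\ge1$. The range plays the role of the term $nC$ in [1]. For $\varepsilon\in(0,1]$ we set $\Lambda:=\varepsilon^{-1}\ln R$.

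**Definition 2** (Cover)**.** *A path $p'$ covers a path $p$ with the same end node if $c_0(p')\le c_0(p)$ and $c_j(p')\le(1+\varepsilon)c_j(p)$ for all $j\ge1$. An $\varepsilon$-cover is a set of paths, each given with its cost vector, that contains a covering path for every path.*

**The evaluation model.** An algorithm receives all data except the cost functions. An *evaluation* returns $c_{a,j}(\tau)$ for an arc $a$, an index $j$, and a real number $\tau\ge0$ of the algorithm's choice. Nothing else is restricted; in particular, $\tau$ need not be the cost of a path. The algorithms of [1] belong to this model. As there, running times count evaluations and operations on real numbers at unit cost.

The intercept condition enters only through the following fact, which is essentially Lemma 3 of [1].

**Lemma 1.** *In an admissible instance, $\hat c_{a,j}(\alpha\tau)\le\alpha\,\hat c_{a,j}(\tau)$ for all $j\ge1$, $\alpha\ge1$, and $\tau>0$.*

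**Proof.** On a piece with intercept $b\ge0$, the ratio $\hat c_{a,j}(\tau)/\tau$ is a constant plus $b/\tau$. It is therefore non-increasing on every piece and, by continuity, on $\mathbb R_{>0}$. □

## 3. Lower Bounds on the Number of Evaluations

In this section we fix $n$, $m$, $\varepsilon$, and $R$ such that
$$\Lambda\ge2^{10},\qquad n\ge\max\{2^{12},\,4d\log\Lambda\},\qquad m\ge2n.\tag{1}$$
Our instances are admissible and have positive costs, range $R$, at most $n$ nodes, and at most $m$ arcs.

In these instances, time can be bought with resources at a fixed exchange rate. Some arcs give one unit of time for free when they are entered at one particular moment. A single such gain is below the approximation tolerance, but the gains along a path can add up to more than the tolerance.

### 3.1. Chain Instances

A *chain* has nodes $s=v_0,v_1,\dots,v_l$ with $l<n$. Its $i$th *bundle* is a set of parallel arcs from $v_{i-1}$ to $v_i$. Every arc $a$ has a *weight* $w(a)\in\mathbb Z^k_{\ge0}$ and a non-decreasing *lead map* $\varphi_a:\mathbb Z\to\mathbb Z$. The weight $w(p)$ of a path is the sum of its arc weights. Its *lead* $\lambda(p)$ is obtained by applying its lead maps, in order, to $0$.

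Each proof below uses a finite family of chains that differ only in their lead maps. We convert them into Dyn-MOSP instances with the help of an integer parameter $q\ge1$.

**Resources.** Let $r:=(1+\varepsilon)^{2/q}$. For $j\ge1$ put $\tau^0_j:=c_j^{\min}:=1$ and
$$c_{a,j}(\tau):=\big(r^{w_j(a)+1/n}-1\big)\max\{\tau,1\}.\tag{2}$$
These functions are positive and FIFO and have non-negative intercepts. A path $p$ to $v_i$ has $c_j(p)=r^{w_j(p)+i/n}$. Since $\ln r\le2\varepsilon/q$, the instance has range $R$ provided that
$$w_j(p)+1\le q\Lambda/2\quad\text{for all }p\text{ and }j.\tag{3}$$

**Time.** Choose an integer $X$ such that all leads of paths in the family lie in $(-X,X)$. Extend $\varphi_a$ from the integers of $[-X,X]$ to $\mathbb R$, by linear interpolation inside this interval and with slope $1$ outside. Choose integers $0=T_0<T_1<\dots<T_l$ whose gaps exceed $\sup_x|\varphi_a(x)-x|$ for all extended maps in the family. Put $\tau^0_0:=0$ and, for an arc $a$ of the $i$th bundle,
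$$\hat c_{a,0}(\tau):=T_i-\varphi_a(T_{i-1}-\tau).$$
The travel times are positive, continuous, piecewise linear, and FIFO. A path $p$ reaches $v_i$ at time $T_i-\lambda(p)$.

A *probe* $(a,x)$ reveals $\varphi_a(x)$ for one integer $x$. Every travel time evaluation can be answered with at most two probes, and the resource functions are the same throughout the family. It thus suffices to count probes.

**The selector.** Let $K$ be the largest power of two with $K\le\Lambda/16$, so $K\ge64$. Given an integer $\theta\ge1$ and a power of two $K_1$, define
$$\psi(w):=w_1+\theta K_1\sum_{j=2}^kK^{j-2}\,\frac{w_j}{q}.$$
An arc is *neutral* if $\varphi_a(x)=x+\psi(w(a))$. The *surplus* of a path is
$$\sigma(p):=\lambda(p)-\psi(w(p)).$$
Neutral arcs do not change the surplus. The lead, weight, and surplus of a path to $v_l$ are determined by its cost vector.

Our chains begin with a *selector*, which consists of $\log K_1+(k-1)\log K$ bundles of two neutral arcs. One arc of each bundle has weight $0$. With $e_j$ denoting the unit vectors, the weights of the other arcs are
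$$2^i\theta e_1\quad(0\le i<\log K_1)\qquad\text{and}\qquad2^iq\,e_j\quad(0\le i<\log K,\ 2\le j\le k).$$
The paths through the selector have surplus $0$, and their leads are $0,\theta,2\theta,\dots,(K_1K^{k-1}-1)\theta$. The weight of every later arc will be a multiple of $e_1$. Hence, for $j\ge2$, the number $w_j(p)$ is always a multiple of $q$ and satisfies (3).

**Lemma 2.** *If $p'$ covers a path $p$ that ends at $v_l$, then*
$$0\le\lambda(p')-\lambda(p)\le\sigma(p')-\sigma(p)+q/2.$$

**Proof.** Covering implies $\lambda(p')\ge\lambda(p)$ and $w(p')\le w(p)+q/2$. For $j\ge2$ both weights are multiples of $q$, so $w_j(p')\le w_j(p)$. Therefore $\psi(w(p'))\le\psi(w(p))+q/2$, and the claim follows from $\lambda=\sigma+\psi(w)$. □

### 3.2. Algorithms That Never Err

**Theorem 1.** *Assume (1). There is an admissible instance with range $R$, at most $n$ nodes, and at most $m$ arcs on which every deterministic algorithm for $\varepsilon$-covers in the evaluation model makes $\Omega(mn\Lambda^{d-1})$ travel time evaluations. The same holds for every terminating run of a randomized algorithm that never errs.*

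**Proof.** Let $q$ be the largest power of two with $q\le n/2$, and put $\theta:=1$, $K_1:=qK$, and $B:=\lfloor m/(4q)\rfloor\ge1$. Append $q$ *core bundles* to the selector. Each consists of one *express arc* of weight $e_1$ and $B$ *test arcs* of weight $0$. In the instance $\mathcal I_0$ all arcs are neutral, so all paths have surplus $0$.

The selector has $\log q+k\log K\le\log n+n/4<n/2$ bundles. The chain thus has fewer than $n$ bundles and at most $n+q+qB\le m$ arcs. Condition (3) holds because $w_1(p)+1\le qK+q$.

Consider a terminating run on $\mathcal I_0$. For $0\le x<qK^k$ and $1\le i\le q$, call the pair $(x,i)$ *inspected* if the run makes the probe $(a,x+i-1)$ for every test arc $a$ of the $i$th core bundle. We claim that, for each $x$, at least $q/2$ of the pairs $(x,i)$ are inspected.

Suppose that this fails for some $x$. For every uninspected pair $(x,i)$, choose a test arc $a_i$ of the $i$th core bundle that was not probed at $x+i-1$. Raise $\varphi_{a_i}(x+i-1)$ from $x+i-1$ to $x+i$; we call such an increase by one a *notch*. The lead maps remain non-decreasing, so the resulting instance $\mathcal I_1$ is admissible. It agrees with $\mathcal I_0$ on all probes of the run. The run therefore produces the same output on $\mathcal I_1$.

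In $\mathcal I_1$, let $p$ leave the selector with lead $x$, and let it use $a_i$ wherever this arc is defined and the express arc otherwise. Then $p$ enters the $i$th core bundle with lead $x+i-1$. It uses every notch, so $\sigma(p)>q/2$. By Lemma 2, every path that covers $p$ has positive surplus. However, all cost vectors that the run reports at $v_l$ belong to paths of $\mathcal I_0$ and correspond to surplus $0$. The output is thus not an $\varepsilon$-cover of $\mathcal I_1$, which proves the claim.

Different pairs involve different probes. Since $q>n/4$, $K>\Lambda/32$, and $qB\ge m/8$, the number of probes is at least
$$qK^k\cdot\frac q2\cdot B\ge\frac{mn}{64}\Big(\frac{\Lambda}{32}\Big)^k.\qquad\square$$

**Example 1.** *To see the mechanism on a small scale, let $d=2$, $q=4$, and $x=0$. Suppose that the core bundles $1$, $2$, and $4$ contain test arcs that were not probed at the leads $0$, $1$, and $3$, respectively. With notches there, one path reaches lead $4$ with weight $1$. In $\mathcal I_0$, lead $4$ requires weight $4$. The difference of $3$ exceeds the tolerance $q/2=2$.*

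For $d=2$, the MD-FPTAS makes $\mathcal O(mn\Lambda)$ evaluations and runs in time $\mathcal O((n\log n+m)n\Lambda)$ [1]. Under the assumptions of Theorem 1, the first bound is optimal, and so is the second whenever $m\ge n\log n$.

### 3.3. Algorithms with Bounded Error

The notches of $\mathcal I_1$ are aligned. An algorithm that may err can find one of them by sampling and then knows at which leads to look for the others. We now place the notches independently. We also separate the leads into lanes, so that a notch found for one part of the Pareto front is useless for the other parts.

**Theorem 2.** *Assume (1). Consider a randomized algorithm in the evaluation model that returns an $\varepsilon$-cover with probability at least $2/3$ on every admissible instance. On some admissible instance with range $R$, at most $n$ nodes, and at most $m$ arcs, its expected number of travel time evaluations is*
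$$\Omega\big(m\,\min\{n/\log n,\ \Lambda\}\,\Lambda^{d-1}\big).$$

**Proof.** *The distribution.* Put
$$q:=\Big\lfloor\frac{n}{2(\log n+2)}\Big\rfloor,\qquad\theta:=3q,\qquad K_1:=K,\qquad B:=\Big\lfloor\frac m{4q}\Big\rfloor.$$
Let $D$ be the largest power of two with $D\le\min\{q,K\}$. By (1), $D\ge64$.

Append $q$ *blocks* to the selector. A block starts with $\log D+1$ bundles of two neutral arcs, with weights $0$ and $2^he_1$ for $h=0,\dots,\log D$. These bundles let a path increase its lead by any integer in $[0,2D-1]$. The block ends with a bundle of $B$ test arcs of weight $0$. The chain has at most $n/4+n/2$ bundles and at most $3n/2+m/4\le m$ arcs. Condition (3) holds because $w_1(p)+1\le5qK$.

At the test arcs of block $i$, write every lead uniquely as
$$3qz+iD+x\qquad\text{with }z\in\mathbb Z,\ 0\le x<3q.$$
We call $z$ the *lane* and $x$ the *position*. Every test arc maps this lead to $3qz+iD+\min\{x,D\}$, with the following exceptions. For each block $i$ and each lane $z\in\{0,\dots,K^k-1\}$, choose one test arc of the block and one position $x\in\{0,\dots,D-1\}$, uniformly and independently, and put a notch there. All lead maps are non-decreasing. There are $J:=qK^k$ notches, and each is hidden in its own *group* of $N:=BD\ge64$ possible probes.

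*Every cover uses many notches.* A path enters block $i$ with a lead $3qz+(i-1)D+x$, where $0\le x\le D$. It reaches the test arcs with a lead $3qz+iD+x'$, where $-D\le x'<2D$. There are two cases.

- If $x'\ge0$, the path stays in lane $z$. Its surplus grows by $1$ if it uses the notch and does not grow otherwise.
- If $x'<0$, the path is in lane $z-1$ at a position of at least $3q-D$. Its surplus drops by at least $3q-2D\ge q$.

Consequently, no surplus exceeds $q$. Moreover, a path with final surplus $\sigma>0$ never changes its lane and uses at least $\sigma$ notches of that lane.

Fix $z\in\{0,\dots,K^k-1\}$. The selector offers the lead $3qz$, and every $x'\in[0,D-1]$ can be reached from every $x\in[0,D]$. Hence some path $p_z$ uses all $q$ notches of lane $z$ and has surplus $q$. If $p'$ covers $p_z$, then Lemma 2 gives $\sigma(p')\ge q/2$ and $0\le\lambda(p')-\lambda(p_z)\le q/2$. Since $D+q/2<3q$, the path $p'$ also ends in lane $z$. It thus uses at least $q/2$ notches of this lane.

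We extend the algorithm as follows. For each of the $K^k$ lanes, select one returned path to $v_l$ whose reported cost vector indicates this lane and a surplus of at least $q/2$, if there is one. Follow this path and probe its test arcs at the leads at which it enters them. This takes at most $J$ additional probes. If the output is an $\varepsilon$-cover, the extended algorithm has probed at least $J/2$ notches.

*Finding many notches is expensive.* Call a group *cheap* if its notch is among the first $N/8$ distinct probes made in that group. Fix the random choices of the algorithm and the notches of all other groups. Until the notch is probed, the answers do not depend on its location, and neither does the sequence of probes. A group is therefore cheap with probability at most $1/8$. By Markov's inequality, the probability that at least $J/4$ groups are cheap is at most $1/2$.

Hence, with probability at least $1/6$, the output is an $\varepsilon$-cover and fewer than $J/4$ groups are cheap. In that event, at least $J/4$ groups receive more than $N/8$ probes each. The original algorithm has then made at least
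$$\frac12\Big(\frac{JN}{32}-J\Big)\ge\frac{JN}{128}$$
evaluations. Its expected number of evaluations is thus at least $JN/768$ on some instance of the distribution. Finally, $JN=K^k\cdot qB\cdot D$ with $qB\ge m/8$ and $D>\min\{q,K\}/2$. □

**Remark 1.** *The constructions admit the following variations.*

1. *If $m\ge n^2$, the factor $\log n$ in Theorem 2 disappears. Take $q=\lfloor n/4\rfloor$ and replace the neutral bundles of each block by one bundle of $2D$ arcs.*
2. *Parallel arcs are unnecessary for sparse graphs. Take $m=2n$, replace every arc by itself followed by a new neutral arc of weight $0$, and replace $1/n$ by $1/(2n)$ in (2). The resulting simple digraph has $\mathcal O(n)$ nodes and arcs.*
3. *The travel times can be given non-negative intercepts as well. Increasing $T_i$ raises all their intercepts in the $i$th bundle by the same amount, so it suffices to choose $T_1,T_2,\dots$ large enough, in this order.*
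4. *The resources can be static if $\Lambda$ is replaced by $1/(2\varepsilon)$ in (1) and in both bounds. Use $c_{a,j}:=(4\varepsilon/q)(w_j(a)+1/n)$ instead of (2). By (3), all resource costs of paths lie in $[1,2]$, so covering still implies $w(p')\le w(p)+q/2$.*

**Remark 2.** *If travel times are stored as tables with equidistant breakpoints, as suggested in Remark 1 of [1], then reading a table entry is a probe. Both theorems then apply to arbitrary algorithms. They make no claim about algorithms that receive a compressed list of breakpoints, in which the notches would be visible.*

## 4. An FPTAS with an Optimal Number of Evaluations

A label setting algorithm evaluates the outgoing travel times once for every label. Yet everything that has reached a node by time $t$ could leave together, at the price of one evaluation per arc. We let a node wait until the region of resource space that it dominates has grown by a fraction $\Theta(1/n)$ of some cell. The cells have the size of the *final* tolerance, so there are only $\mathcal O(\Lambda^k)$ of them and only $\mathcal O(n\Lambda^k)$ departures. Waiting may lose individual labels entirely. The analysis therefore follows a whole cell of budgets along a path and shows that most of its volume survives.

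### 4.1. Description of the Algorithm

**Normalization.** The empty path covers all paths to $s$, so we delete the arcs entering $s$. Let $j\ge1$. If $\tau^0_j<c_j^{\min}$, we give every arc $a$ leaving $s$ the constant cost $\hat c_{a,j}(\tau^0_j)-c_j^{\min}\ge0$ and then replace $\tau_j^0$ by $c_j^{\min}$. This preserves the costs of all non-empty paths. After scaling, we may thus assume that $\tau^0_j=1$ and that $1\le c_j(p)\le R$ for all simple paths $p$.

**Parameters.** The notation of Section 3 is no longer in use. We set
$$M:=\Big\lceil\frac{5\ln R}{\ln(1+\varepsilon)}\Big\rceil+5,\qquad\mu:=\min\big\{\lceil\sqrt{8kn}\,\rceil,\,8kM\big\},\qquad\gamma:=\lceil n/\mu\rceil,\qquad H:=\mu\gamma,$$
$$r:=(1+\varepsilon)^{1/(5H)},\qquad\eta:=\frac1{32n},\qquad\beta:=\frac1{8kMH}.$$
Then $M=\mathcal O(\Lambda)$ and $n\le H=\mathcal O(n)$.

**Integer costs.** Define $g_a:\mathbb Z^k_{\ge0}\to\mathbb Z^k_{\ge0}$ by $g_a(y)_j:=\lceil\log_r\hat c_{a,j}(r^{y_j})\rceil$. This map acts on each coordinate separately. By non-negativity, FIFO, and Lemma 1,
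$$y\le g_a(y)\le g_a(y+\Delta)\le g_a(y)+\Delta\qquad\text{for }y,\Delta\in\mathbb Z^k_{\ge0}.\tag{4}$$
Let $y(p)$ be obtained by applying the maps $g_a$ along $p$ to the zero vector. If $p$ has $l$ arcs, then
$$c_j(p)\le r^{y_j(p)}\le r^l\,c_j(p).\tag{5}$$
Both inequalities follow by induction on $l$. The first uses FIFO. For the second, $r^{y_j}\le r^l\tau$ implies $r^{g_a(y)_j}\le r\,\hat c_{a,j}(r^l\tau)\le r^{l+1}\hat c_{a,j}(\tau)$ by Lemma 1.

**Grid and cells.** The *grid* is $\Gamma:=\{0,\gamma,\dots,MH-\gamma\}^k$. A *cell* is a non-empty set $\Gamma\cap(z+[0,H)^k)$ with $z\in H\mathbb Z^k$. There are $M^k$ cells with $\mu^k$ points each.

For $x\in\mathbb Z^k$, define the random rounding $\rho(x)_j:=\gamma\lfloor x_j/\gamma+U_j\rfloor$, where the $U_j$ are independent and uniform in $[0,1)$. It has mean $x$ and at most $2^k$ possible values. The algorithm only computes expectations over these values and is deterministic. We write $\|\cdot\|$ for the Euclidean norm.

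**Lemma 3.** *If $x=b-\Delta$ with $b\in\gamma\mathbb Z^k$ and $\Delta\in\mathbb Z^k_{\ge0}$, then $\mathbb E\|\rho(x)-x\|^2\le H^2(\eta+\beta\|\Delta\|_1)$.*

**Proof.** Coordinate $j$ has variance $f(\gamma-f)$ with $f=\Delta_j\bmod\gamma$. This is at most $\min\{\gamma^2/4,\gamma\Delta_j\}$. If $\mu\ge\sqrt{8kn}$, then $k\gamma^2/4\le\eta H^2$. Otherwise $\mu=8kM$, and then $\gamma=\beta H^2$. □

**Tables.** A *table* is a non-decreasing function $\Gamma\to\{0,\eta,2\eta,\dots,1\}$. It serves as a fractional indicator of the budgets with which a node can be reached.

For $b\in\Gamma$ with $b\ge g_a(0)$, let $G_a(b)$ be the largest $x\in\mathbb Z^k_{\ge0}$ with $g_a(x)\le b$. By (4), $0\le G_a(b)\le b$, so $\rho(G_a(b))\in\Gamma$. For a table $Q$, define
$$F_aQ(b):=\begin{cases}\mathbb E\,Q(\rho(G_a(b)))&\text{if }b\ge g_a(0),\\0&\text{otherwise,}\end{cases}\qquad S_aQ:=\max\{0,\ \eta\lfloor F_aQ/\eta\rfloor-2\eta\}.$$
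The map $G_a$ is non-decreasing, and so is $\rho$ for fixed $U_1,\dots,U_k$. Hence $S_aQ$ is again a table. It satisfies
$$S_aQ\ge F_aQ-3\eta,\qquad\text{and}\qquad S_aQ(b)\le F_aQ(b)-2\eta\quad\text{whenever }S_aQ(b)>0.\tag{6}$$

Every node $v$ keeps two tables. The table $P_v$ describes what has arrived at $v$, and $Q_v\le P_v$ describes what has been sent on. Algorithm 1 processes messages in chronological order and breaks ties by order of creation.

**Algorithm 1:** FPTAS with postponed departures

```
 1  for v in V do P_v ← 0; Q_v ← 0
 2  P_s ← 1; dispatch(s, initial time)
 3  while the queue is not empty do
 4      extract a message (t, a, S) with minimal t; v ← head of a
 5      P_v ← max{P_v, S}
 6      if Σ_{b∈Z} (P_v(b) − Q_v(b)) > 2^(−k) η μ^k for some cell Z then
 7          dispatch(v, t)
 8  for every node v and every cell Z do
 9      if v has a record of value ≥ 1/2 with point in Z then
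10          trace the first such record; output the path and its costs

    Procedure dispatch(u, t)
11  Q_u ← P_u
12  for every arc a leaving u do
13      insert the message (ĉ_{a,0}(t), a, S_a Q_u) into the queue
```

**Records.** Whenever a message $(t,a,S)$ along $a=(u,v)$ raises an entry $P_v(b)$, we create a *record* with node $v$, point $b$, value $S(b)$, time $t$, and arc $a$. Its *children* are the records that supplied the non-zero entries $Q_u(b')$ when the message was dispatched, where $b'$ ranges over the possible values of $\rho(G_a(b))$. The entries of $P_s$ are *source records*. They have value $1$, time $\tau^0_0$, and no children. The tracing procedure of Line 10 is given in the proof of Lemma 6.

### 4.2. Correctness

**Lemma 4.** *Every node dispatches at most $2^{k+5}nM^k$ times.*

**Proof.** The source dispatches once. A dispatch in Line 7 increases $\sum_{b\in\Gamma}Q_v(b)$ by more than $2^{-k}\eta\mu^k$, and this sum never exceeds $M^k\mu^k$. □

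In particular, the main loop terminates. Since travel times are non-negative, the extracted times never decrease. For $t\ge\tau_0^0$, let $P_v^t$ and $Q_v^t$ be the tables after all messages with time at most $t$ have been processed. Lines 6 and 7 guarantee
$$\sum_{b\in Z}\big(P_v^t(b)-Q_v^t(b)\big)\le2^{-k}\eta\mu^k\qquad\text{for every cell }Z.\tag{7}$$
Let $a=(u,v)$ and $t'=\hat c_{a,0}(t)$. The table $Q_u^t$ is zero or was dispatched at a time of at most $t$. In the second case, FIFO implies that its message along $a$ has a time of at most $t'$. In both cases, (6) yields
$$P_v^{t'}\ge F_aQ_u^t-3\eta.\tag{8}$$

The next lemma shows that postponing departures does not lose too much.

**Lemma 5.** *For every simple $(s,v)$-path $p$, there is a cell $Z$ such that all $b\in Z$ satisfy $b<y(p)+3H$, and some $b\in Z$ satisfies $P_v^{c_0(p)}(b)\ge1/2$.*

**Proof.** Let $p=(a_1,\dots,a_l)$ visit the nodes $v_0,\dots,v_l$ at the times $t_0,\dots,t_l$ with the integer costs $y_0=0,\dots,y_l$. Put $\Delta_i:=y_i-y_{i-1}\ge0$. Write $P_i:=P_{v_i}^{t_i}$ and $Q_i:=Q_{v_i}^{t_i}$, extended by zero outside $\Gamma$. By (5) and $l<H$,
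$$y_i\le\log_rR+H\le(M-4)H.$$
Let $Z$ be the cell whose lower corner $z$ satisfies $y_l+H\le z<y_l+2H$. Its points satisfy $y_l+H\le b<y_l+3H$.

*A random budget.* Choose $b_l$ uniformly in $Z$. For $i=l,\dots,1$, put $b_{i-1}:=b_i+\rho_i(-\Delta_i)$, where the roundings $\rho_i$ are independent of each other and of $b_l$. The errors $\xi_i:=\rho_i(-\Delta_i)+\Delta_i$ are independent and have mean zero, and
$$b_i-y_i=b_l-y_l+\xi_l+\dots+\xi_{i+1}.$$
By Lemma 3,
$$\sum_{i=1}^l\mathbb E\|\xi_i\|^2\le H^2\big(n\eta+\beta\|y_l\|_1\big)\le\Big(\frac1{32}+\frac18\Big)H^2.$$
Apply Kolmogorov's maximal inequality to each coordinate and take a union bound. With probability at least $27/32$, all coordinates of all sums $\xi_l+\dots+\xi_{i+1}$ lie in $(-H,H)$. In that case, $y_i\le b_i<y_i+4H\le MH$ for all $i$.

Let $\mathcal E_i$ be the event that $b_h\in\Gamma$ and $b_h\ge y_h$ for all $h\ge i$. Then $\mathcal E_{i-1}\subseteq\mathcal E_i$ and $\Pr[\mathcal E_0]\ge27/32$. Define
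$$\pi_i:=\mathbb E\big[\mathbf 1_{\mathcal E_i}P_i(b_i)\big].$$
Since $P_s=1$ on $\Gamma$, we have $\pi_0\ge27/32$. We show that $\pi_i\ge\pi_{i-1}-4\eta$.

*The loss on an arc.* On $\mathcal E_i$ we have $b_i\ge y_i\ge g_{a_i}(0)$, and (4) gives
$$g_{a_i}(b_i-\Delta_i)=g_{a_i}\big(y_{i-1}+(b_i-y_i)\big)\le b_i.$$
Hence $G_{a_i}(b_i)\ge b_i-\Delta_i\ge0$. Given $b_l,\dots,b_i$, the point $b_{i-1}$ is distributed as $\rho(b_i-\Delta_i)$. By (8) and the monotonicity of $Q_{i-1}$ on $\Gamma$, it follows that, on $\mathcal E_i$,
$$P_i(b_i)\ge\mathbb E\big[Q_{i-1}(b_{i-1})\mid b_l,\dots,b_i\big]-3\eta.$$
The event $\mathcal E_i$ is determined by $b_l,\dots,b_i$ and contains $\mathcal E_{i-1}$. Therefore
$$\pi_i\ge\mathbb E\big[\mathbf 1_{\mathcal E_{i-1}}Q_{i-1}(b_{i-1})\big]-3\eta\ge\pi_{i-1}-\mathbb E\big[(P_{i-1}-Q_{i-1})(b_{i-1})\big]-3\eta.$$

*The loss from waiting.* Given all errors $\xi_1,\dots,\xi_l$, the point $b_{i-1}$ is uniform on a translate of $Z$. This translate has $\mu^k$ points and meets at most $2^k$ cells. By (7),
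$$\mathbb E\big[(P_{i-1}-Q_{i-1})(b_{i-1})\big]\le\eta.$$

Altogether, $\pi_l\ge27/32-4n\eta=23/32$. Thus $P_l(b)\ge1/2$ for some $b\in Z$. □

Conversely, a large table entry is always backed by an actual path.

**Lemma 6.** *From a record with node $v$, point $b$, time $t$, and value at least $1/2$, one can compute in time $\mathcal O(n)$ an $(s,v)$-path $p'$ with fewer than $32n$ arcs such that $c_0(p')\le t$ and $y(p')<b+H$.*

**Proof.** We construct records $\omega_0,\omega_1,\dots$, where $\omega_0$ is the given record and $\omega_{i+1}$ is a child of $\omega_i$. Let $b_i$ be the point and $\nu_i$ the value of $\omega_i$. We also maintain error vectors $\zeta_i$, starting with $\zeta_0=0$, and the potential
$$\Phi_i:=\nu_i-i\eta-\|\zeta_i\|^2/H^2-\beta\|b_i\|_1.$$
Initially, $\Phi_0\ge1/2-1/8>0$.

*Choosing a child.* Suppose that $\Phi_i>0$ and that $\omega_i$ is not a source record. Let $a$ be its arc, and put $x:=G_a(b_i)$. For each possible value $b_{i+1}$ of $\rho(x)$, put $\zeta_{i+1}:=\zeta_i+b_{i+1}-x$. Let $\nu_{i+1}$ be the value of the child with point $b_{i+1}$, or $0$ if there is none. If $b_{i+1}$ is drawn as $\rho(x)$, then (6), Lemma 3, and $0\le x\le b_i$ give
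$$\begin{aligned}\mathbb E\,\nu_{i+1}&\ge\nu_i+2\eta,\\ \mathbb E\|\zeta_{i+1}\|^2&\le\|\zeta_i\|^2+H^2\big(\eta+\beta\|b_i-x\|_1\big),\\ \mathbb E\|b_{i+1}\|_1&=\|b_i\|_1-\|b_i-x\|_1.\end{aligned}$$
Hence $\mathbb E\,\Phi_{i+1}\ge\Phi_i$. We choose $b_{i+1}$ to maximize $\Phi_{i+1}$. Then $\Phi_{i+1}>0$, so $\nu_{i+1}>0$ and the child $\omega_{i+1}$ exists.

All values are at most $1$. Positivity of the potential therefore implies $i<32n$ and $\|\zeta_i\|<H$ for all $i$. So the construction reaches a source record $\omega_l$ with $l<32n$. The arcs of $\omega_{l-1},\dots,\omega_0$ form an $(s,v)$-path $p'$.

*Time.* The time of $\omega_{i+1}$ is at most the time at which the message that created $\omega_i$ was dispatched. By FIFO and downward induction on $i$, the prefix of $p'$ with $l-i$ arcs arrives no later than the time of $\omega_i$. Hence $c_0(p')\le t$.

*Resources.* Let $y_i$ be the integer cost of the prefix with $l-i$ arcs. Fix a coordinate and omit it from the notation. We show by downward induction that
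$$y_i-b_i\le\max_{i\le h\le l}(\zeta_h-\zeta_i).\tag{9}$$
For $i=l$, this says $0\le b_l$. For $i<l$, let $a$ and $x$ be as above. Then $g_a(x)\le b_i$ and $x=b_{i+1}-(\zeta_{i+1}-\zeta_i)$. By (4),
$$y_i=g_a(y_{i+1})\le g_a(x)+\max\{0,\,y_{i+1}-x\}\le b_i+\max\{0,\ y_{i+1}-b_{i+1}+\zeta_{i+1}-\zeta_i\}.$$
The induction hypothesis now gives (9). For $i=0$, we obtain $y(p')<b+H$. □

**Theorem 3.** *On every admissible instance, Algorithm 1 returns an $\varepsilon$-cover with $\mathcal O(\Lambda^{d-1})$ paths per node.*

**Proof.** The algorithm returns at most one path per node and cell. It suffices to cover every simple $(s,v)$-path $p$. Let $Z$ be the cell given by Lemma 5. Then $v$ has a record with point in $Z$ and value at least $1/2$, and the first such record has a time of at most $c_0(p)$. By Lemma 6, Line 10 returns a path $p'$ with $c_0(p')\le c_0(p)$ and $y(p')<y(p)+4H$. By (5) and $n\le H$, we have for $j\ge1$
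$$c_j(p')\le r^{4H}r^{y_j(p)}\le r^{5H}c_j(p)=(1+\varepsilon)c_j(p).\qquad\square$$

### 4.3. Complexity

**Theorem 4.** *For fixed $d\ge2$, Algorithm 1 can be implemented on admissible instances with $\mathcal O(mn\Lambda^{d-1})$ evaluations and running time*
$$\mathcal O\big(mn\Lambda^{d-1}(\min\{\sqrt n,\Lambda\}^{d-1}+\log m)\big).$$

**Proof.** *Evaluations.* By Lemma 4, Line 13 makes $\mathcal O(mnM^k)$ evaluations. Tabulating each coordinate of each $g_a$ on $\{0,\dots,MH\}$ takes $\mathcal O(mnM)$ evaluations and yields the maps $G_a$. The output has at most $nM^k$ paths with fewer than $32n$ arcs each. Since $n\le m+1$, tracing them and computing their costs takes $\mathcal O(mnM^k)$ evaluations and time.

*Queue.* By FIFO and the rule for ties, the messages along one arc are extracted in order of creation. We keep one list per arc and a heap with the first message of each list. The queue operations take time $\mathcal O(mnM^k\log m)$.

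*Tables.* For the same reason, a message only needs to contain the entries in which it exceeds the previous message on its arc, together with pointers to their children. Each entry of $S_aQ_u$ depends on at most $2^k$ entries of $Q_u$, and we recompute it only when one of these changes. The dependencies are listed in advance, in time $\mathcal O(m|\Gamma|)$.

An entry of $Q_u$ changes at most $32n$ times. All messages are therefore built and merged in time $\mathcal O(mn|\Gamma|)$. The cell sums of Line 6 and the list of entries in which $P_v$ and $Q_v$ differ are updated in constant time per changed entry. The claim follows from $|\Gamma|=M^k\mu^k$ and $\mu=\mathcal O(\min\{\sqrt n,\Lambda\})$. □

Theorems 1, 3, and 4 together give the main result.

**Corollary 1.** *Fix $d\ge2$ and assume (1). Consider admissible instances with range $R$, at most $n$ nodes, and at most $m$ possibly parallel arcs. The optimal worst-case number of evaluations with which a deterministic algorithm computes an $\varepsilon$-cover is $\Theta(mn\Lambda^{d-1})$.*

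Table 1 compares the bounds.

**Table 1.** Computing an $\varepsilon$-cover in the evaluation model, with $k=d-1$ fixed. The lower bounds assume (1) and allow parallel arcs.

| | Evaluations | Running time |
|---|---|---|
| MD-FPTAS [1], tensor variant | $\mathcal O(mn^k\Lambda^k)$ | $\mathcal O((n\log n+m)n^k\Lambda^k)$ |
| Algorithm 1 | $\mathcal O(mn\Lambda^k)$ | $\mathcal O(mn\Lambda^k(\min\{\sqrt n,\Lambda\}^k+\log m))$ |
| Any algorithm that never errs | $\Omega(mn\Lambda^k)$ | same lower bound |
| Any algorithm with bounded error | $\Omega(m\min\{n/\log n,\Lambda\}\Lambda^k)$ | same lower bound |

## 5. Conclusions

Under the assumptions of Corollary 1, the evaluation bound of the MD-FPTAS can be improved by a factor of order $n^{d-2}$, and no deterministic algorithm improves it further. For $\Lambda\ge n/\log n$, bounded error saves at most another factor $\mathcal O(\log n)$. When $\Lambda$ is polylogarithmic in $n$, the deterministic running time in this model is also settled: it is $mn$ up to logarithmic factors, for every fixed $d\ge2$.

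Three gaps remain. For $d\ge3$ and large $\Lambda$, our running time exceeds the lower bound by the factor $\min\{\sqrt n,\Lambda\}^{d-1}+\log m$. For small $\Lambda$, Theorem 2 leaves room for faster algorithms with bounded error. Finally, without parallel arcs we have shown tightness only for sparse graphs.
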